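# Nonexistence and complexity of Nash equilibria in undirected max-flow interdiction games with identical costs

Claude

*Autonomous unpublished manuscript*

**Abstract** Starting from the value-function based games of Hao and Pang, this paper studies the most symmetric of their max-flow interdiction games. The network is undirected, each interdictor has one origin-destination pair and no budget constraint, and removing a unit of capacity costs every interdictor the same amount, which is less than the penalty for a unit of flow. The Nash equilibria of this game are those of the network multicut game of Anshelevich, Caskurlu and Hate, for which a 2-approximate equilibrium is known to exist. We prove that an exact pure equilibrium need not exist and that deciding its existence is strongly NP-complete. When equilibria exist, the cheapest one can cost $F-O(1)$ times the optimum with $F$ players, which is tight up to the additive constant. In contrast, a quasi-Nash equilibrium always exists and can be found in polynomial time. The counterexample is finite but very large, and some of its capacities are obtained from Farkas' lemma.

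**Keywords** Noncooperative games · Network interdiction · Multicut · Equilibrium existence · Price of stability

**Mathematics Subject Classification** 91A10 · 91A43 · 90C35

## 1 Introduction

Extending the decentralized network interdiction games of [8], Hao and Pang [5] introduced a class of bilevel games in which each player's objective contains the value function of a linear program. A principal example is max-flow interdiction, where every player removes capacity from a common network in order to reduce a flow. These objectives are not convex, so the standard existence theorems do not apply. For this reason, [5] works with a first-order solution concept, the quasi-Nash equilibrium. Non-convexity alone, however, does not show that Nash equilibria are missing. This paper asks whether they exist under the most favorable assumptions: an undirected network, identical linear costs, and one origin-destination pair per player.

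Under these assumptions the game has the same equilibria as the network multicut game of Anshelevich, Caskurlu and Hate [1], which is the closest earlier work. Those authors prove that an optimal solution is an exact equilibrium in the multiway cut case. For multicut, they obtain a 2-approximate equilibrium that is as cheap as the optimum. To our knowledge, it has remained open whether an exact equilibrium always exists, and even whether a minimum multicut always supports one. Nonexistence is known in related models, including connection games [2], covering games [4], and discrete shortest-path interdiction with player-dependent costs [8]. These examples do not settle the question. For instance, the vertex cover games of [4] become cut games on a star, but with several pairs per player.

We answer both questions in the negative, in two steps. The first produces a minimum multicut that the players cannot finance. It uses linear programming duality and an averaging argument of the kind behind Plotkin's bound [6]. Such a network may still have more expensive equilibria, and the second step eliminates all of them. It adds a network that reads the current partition of the original nodes and pulls one node along a move that no original player can oppose. The added network releases the original nodes only at the minimum multicut. This step uses two familiar devices: exchanges of nodes between two blocks, as in the swap moves of [3], and logical gates with rapidly decreasing weights, as in local search reductions [7].

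The paper is organized as follows. Section 2 formulates the game, describes its Nash equilibria by flows, and constructs a quasi-Nash equilibrium. Section 3 gives the multicut that cannot be financed. Section 4 proves nonexistence (Theorem 1). Section 5 turns the counterexample into a device for selecting equilibria (Theorem 2), from which NP-completeness (Theorem 3) and the efficiency bound (Theorem 4) follow. Section 6 concludes.

*A word about notation.* Superscripts on vectors index players, and $|x|$ is the $\ell_1$-norm. For disjoint node sets $S,T$, we write $E(S,T)$ for the edges between them and $u(S,T)$ for their total capacity. All equilibria are in pure strategies.

## 2 Game formulation

### 2.1 The uniform interdiction game

Consider an undirected network with edge capacities $u_e>0$. Player $f\in\{1,\dots,F\}$ has two distinct terminals $s_f,t_f$; different players may have the same terminals. Let $\nu_f(r)$ be the maximum $s_f$–$t_f$ flow under capacities $r$. Given the rivals' strategies, player $f$ solves

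$$
\underset{0\le x^f\le u}{\text{minimize}}\quad \theta_f(x)\triangleq |x^f|+\gamma_f\,\nu_f(\bar u(x)),
\qquad
\bar u(x)\triangleq\max\Big(0,\;u-\sum_{g=1}^F x^g\Big), \tag{1}
$$

where $\gamma_f>1$. We call this the *uniform game*. A *Nash equilibrium* (NE) is a profile in which every $x^f$ solves (1).

This is a special case of the game with sum-form capacities in [5, Sect. 2.2]. To obtain the directed form used there, replace each edge by one interdictable arc, and connect both endpoints to its tail and from its head by non-interdictable arcs of large capacity.

A partition of the nodes is *feasible* if it separates $s_f$ from $t_f$ for every $f$. Its *capacity* is the total capacity of the edges between different blocks. The least such capacity is the minimum multicut value. It is also the minimum of $\sum_f\theta_f$, because any profile can be completed to a multicut by removing a residual minimum cut for each player.

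### 2.2 Nash equilibria and flows

Let $r^f\triangleq\max(0,u-\sum_{g\ne f}x^g)$ be the capacities left by the rivals of $f$.

**Lemma 1** *A profile $x$ is a NE if and only if $\nu_f(\bar u(x))=0$ and $\nu_f(r^f)\ge|x^f|$ for every $f$.*

*Proof* Removing $|x^f|$ units of capacity lowers a maximum flow by at most $|x^f|$. Hence
$$\theta_f(x)\ge\nu_f(r^f)+(\gamma_f-1)\nu_f(\bar u(x)).$$
The player attains the value $\nu_f(r^f)$ by removing a minimum cut. Thus $x^f$ is optimal exactly when $\theta_f(x)\le\nu_f(r^f)$, which is equivalent to the two conditions. □

The equilibria therefore do not depend on the weights $\gamma_f>1$. They are the profiles in which each player pays as little as possible subject to having its terminals separated, that is, the equilibria of the multicut game of [1].

The *components* of a NE are the connected components formed by the edges with $\bar u_e(x)>0$. They form a feasible partition. For two blocks $S,T$ of a partition, let $\mathcal F(S,T)$ be the set of players with one terminal in each.

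**Lemma 2** *Let $x$ be a NE.*

(a) *Each $x^f$ is supported on the edges between the components of $s_f$ and $t_f$. Every edge $e$ between two components satisfies $\sum_f x^f_e=u_e$.*

(b) *Let $S\neq T$ be components. For each $f\in\mathcal F(S,T)$, let $\pi_f\ge0$ be a function on $S\cup T$ vanishing at $s_f$ and $t_f$. Suppose that $0\le y_{vw}\le\pi_f(v)+\pi_f(w)$ for all these $f$ and all $vw\in E(S,T)$. Then*

$$
\sum_{vw\in E(S,T)}u_{vw}\,y_{vw}\;\le\sum_{vv'\text{ inside }S\text{ or }T}u_{vv'}\sum_{f\in\mathcal F(S,T)}|\pi_f(v)-\pi_f(v')|. \tag{2}
$$

*Proof* Let $D$ be the set of edges leaving the component of $s_f$. We have $r^f\le x^f$ on $D$, so Lemma 1 gives
$$
|x^f|\le\nu_f(r^f)\le\sum_{e\in D}r^f_e\le\sum_{e\in D}x^f_e\le|x^f|.
$$
Equality holds throughout. Hence $x^f$ is supported on $D$, and $r^f=x^f$ on $D$. The same holds for the component of $t_f$, which proves (a).

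For $f\in\mathcal F(S,T)$, these equalities also show that a maximum flow under $r^f$ carries exactly $x^f_e$ across each $e\in E(S,T)$, always in the same direction. Multiply its conservation equations by $\pi_f$ and sum over $S$ and over $T$ separately. This gives
$$
\sum_{vw\in E(S,T)}x^f_{vw}\big(\pi_f(v)+\pi_f(w)\big)\le\sum_{vv'\text{ inside }S\text{ or }T}u_{vv'}|\pi_f(v)-\pi_f(v')|.
$$
Summing over $f$ and using (a) yields (2). □

In particular, suppose that $W\subseteq S$ contains no terminal of a player in $\mathcal F(S,T)$. Taking every $\pi_f$ to be the indicator of $W$ gives

$$
u(W,T)\le|\mathcal F(S,T)|\;u(W,S\setminus W). \tag{3}
$$

### 2.3 Quasi-Nash equilibria

Following [5], a profile is a *local Nash equilibrium* if every $x^f$ is a local minimizer in (1). It is a *quasi-Nash equilibrium* if no player has a feasible direction with negative directional derivative. The first property implies the second.

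**Proposition 1** *Every uniform game has a local, and hence a quasi-Nash, equilibrium. For rational data, one can be computed in polynomial time.*

*Proof* Greedily find an inclusion-minimal edge set $Z$ whose removal separates all pairs. By minimality, each $e\in Z$ joins the resulting components of $s_f$ and $t_f$ for some $f$. Let one such player remove all of $e$, and set all other variables to zero.

Suppose that a player makes a small change in which its decreases total $D$. The reopened edges have total capacity $D$ and join the components of its terminals. If the change is small enough, a flow of value $D$ can be routed through them. The objective therefore changes by at least $(\gamma_f-1)D\ge0$. □

## 3 A minimum multicut that cannot be financed

### 3.1 The core network

Let $k=33^2$. Let $J_1,J_2$ be disjoint sets of $k$ positive integers each, and put $J=J_1\cup J_2$. The *core* has node set $V=A\cup B$, where

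$$
\begin{aligned}
A&=\{p_1,p_2,v_0\}\cup\{v_i:i\in J\},\\
B^\circ&=\{q_1,q_2,w_0\}\cup\{w_i:i\in J\},\qquad B=B^\circ\cup\{t_*\}\cup\{t_i:i\in J\}.
\end{aligned}
$$

There are $F_0=2k+2$ *core players*. Their terminals, and associated functions $\pi_f$ on $A\cup B^\circ$, are as follows.

- Player $0$ has terminals $v_0,w_0$, where $\pi_0=0$. We set $\pi_0=1$ at $p_1$, $q_2$, $v_i$ $(i\in J_1)$ and $w_i$ $(i\in J_2)$. We set $\pi_0=2$ at $p_2$, $q_1$, $v_i$ $(i\in J_2)$ and $w_i$ $(i\in J_1)$.
- Player $i\in J$ has terminals $v_i,t_i$. The function $\pi_i$ is $0$ at $v_i$ and $1$ on the rest of $A$. It is $1$ at $w_i$ and $2$ on the rest of $B^\circ$.
- Player $*$ has terminals $p_2,t_*$. The function $\pi_*$ is $0$ on $A$ and $3$ on $B^\circ$.

At $t_i$, set $\pi_i=0$ and give every other function its value at $w_i$. At $t_*$, set $\pi_*=0$ and give every other function its value at $q_1$. Each $\pi_f$ then takes values in $[0,3]$ and vanishes at the terminals of $f$.

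For $v\in A$ and $w\in B$, and for nodes $v,v'$ on the same side, define respectively
$$
y(v,w)\triangleq\min_f\big(\pi_f(v)+\pi_f(w)\big),\qquad d(v,v')\triangleq\sum_f|\pi_f(v)-\pi_f(v')|.
$$
Note that $0\le y\le3$.

**Proposition 2** *There are rational capacities $u^0\ge0$ on the pairs of nodes of $V$ such that $\{A,B\}$ is a feasible partition of minimum capacity and*

$$
\Gamma\triangleq\sum_{v\in A,\,w\in B}u^0_{vw}\,y(v,w)-\sum_{vv'\text{ inside }A\text{ or }B}u^0_{vv'}\,d(v,v')>0. \tag{4}
$$

Pairs of capacity zero are omitted from the network. By (2) and (4), no NE of the core has components $A$ and $B$.

### 3.2 The dual system

Write $v\sim w$ when two nodes lie in the same block of a partition.

**Lemma 3** *There is no finite nonnegative measure $m$ on the feasible partitions of $V$ such that*

$$
m(v\sim w)\ge y(v,w)\quad(v\in A,\ w\in B),\qquad m(v\not\sim v')\le d(v,v')\quad(v,v'\text{ on the same side}). \tag{5}
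$$

*Proof* Suppose that $m$ exists, and put $K(v,w)=m(v\sim w)$. This quantity vanishes on terminal pairs, and $|K(v,w)-K(v',w')|\le d(v,v')+d(w,w')$. Together with $K\ge y$, this gives

$$
\begin{gathered}
K(v_0,w_0)=0,\qquad K(p_1,q_1)=K(p_2,q_2)=3,\\
K(p_1,q_2)=2,\qquad K(p_2,q_1)\le3,\qquad K(v_i,w_i)\le1\quad(i\in J).
\end{gathered} \tag{6}
$$

Also, $K\ge y=2$ on the pairs

$$
(v_i,w_j)\ \ (i\ne j\text{ in }J),\qquad (v_i,q_2),\,(v_0,w_i)\ \ (i\in J_1),\qquad (v_i,w_0),\,(p_1,w_i)\ \ (i\in J_2). \tag{7}
$$

Now assign the blocks of each partition independently and uniformly to two classes, and double the measure. This preserves every $m(v\not\sim v')$ and adds the same constant to every $K(v,w)$. Below we use only differences of values of $K$, and we no longer use feasibility. We may therefore assume that every partition has at most two blocks. Pointwise statements refer to the support of $m$.

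**Step 1: tight paths.** Consider a sequence of nodes from $v$ to $p$ in $A$ and one from $q$ to $w$ in $B$. Suppose that together they have $l$ steps, each of $d$-length one, and that $K(p,q)-K(v,w)\ge l$. Pointwise,
$$
\mathbf 1[p\sim q]-\mathbf 1[v\sim w]\le\text{the number of steps whose ends are separated}.
$$
The left side has integral at least $l$, and the right side has integral at most $l$. Equality therefore holds everywhere. The events that the individual steps are separated thus have mass one, are pairwise disjoint, and are contained in $\{p\sim q\}$.

By (6), this applies to $(v_0,p_1;\,q_1,q_2,w_0)$ and to $(v_0,p_1,p_2;\,q_2,w_0)$. Hence the events
$$
E_1=\{q_1\not\sim q_2\},\quad E_2=\{q_2\not\sim w_0\},\quad E_3=\{v_0\not\sim p_1\},\quad E_4=\{p_1\not\sim p_2\}
$$
have mass one. Moreover, $E_1,E_2,E_3$ are disjoint subsets of $\{p_1\sim q_1\}$, and $E_2,E_3,E_4$ are disjoint subsets of $\{p_2\sim q_2\}$. Checking the four cases of membership in $E_1$ and $E_4$ gives
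$$
\mathbf 1[p_2\sim q_1]-\mathbf 1[p_1\sim q_2]=\mathbf 1_{E_1\triangle E_4}.
$$
By (6), $m(E_1\triangle E_4)\le1$, and so

$$
m(E_1\cup E_4)\le 3/2. \tag{8}
$$

The same argument applies to $(v_i,p_h;\,q_h,w_i)$ for $h\in\{1,2\}$ and $i\in J_h$. Thus $a_i=\{v_i\not\sim p_h\}$ and $b_i=\{w_i\not\sim q_h\}$ are disjoint subsets of $\{p_h\sim q_h\}$, each of mass one.

**Step 2: averaging.** Fix $h\in\{1,2\}$. Suppose that $a=\{v\not\sim p_h\}$ and $b=\{w\not\sim q_h\}$ have mass one and lie in $\{p_h\sim q_h\}$. Since there are at most two blocks,
$$K(p_h,q_h)-K(v,w)=m(a\triangle b).$$
If this difference is at most one, then $m(a\cap b)\ge1/2$. From (6) and (7) we obtain, for distinct $i,j\in J_h$,

$$
m(a_i\cap b_j)\ge\tfrac12,\qquad m(a_i\cap E_h)\ge\tfrac12,\qquad m(b_i\cap E_{h+2})\ge\tfrac12. \tag{9}
$$

Let $\bar a_h$ and $\bar b_h$ be the averages over $i\in J_h$ of the indicators of $a_i$ and $b_i$. Put $s=\bar a_h+\bar b_h$ and $U_h=E_h\cup E_{h+2}$. Then $0\le s\le1$ and $\int s=m(U_h)=2$. The first inequality in (9) gives
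$$
\int(\bar a_h-\bar b_h)^2=\int s^2-4\int\bar a_h\bar b_h\le2-\frac{2(k-1)}k=\frac2k .
$$
By the Cauchy–Schwarz inequality, $\int_{U_h}|\bar a_h-\bar b_h|\le\kappa\triangleq2/\sqrt k$. The other two inequalities in (9) now give
$$
\int_{U_h}s\ \ge\ 2\int_{E_h}\bar a_h+2\int_{E_{h+2}}\bar b_h-\kappa\ \ge\ 2-\kappa .
$$
Thus both $\int_{U_h}(1-s)$ and $\int_{U_h^c}s$ are at most $\kappa$. On $U_h$, each of $\bar a_h,\bar b_h$ differs from $1/2$ by at most $\frac12(1-s)+\frac12|\bar a_h-\bar b_h|$. Off $U_h$, each is at most $s$. Consequently,

$$
\int\big|\bar a_h-\tfrac12\mathbf 1_{U_h}\big|\le2\kappa,\qquad\int\big|\bar b_h-\tfrac12\mathbf 1_{U_h}\big|\le2\kappa. \tag{10}
$$

**Step 3: comparing the two groups.** Let $\chi=-1$ on $\{p_1\sim q_2\}$ and $\chi=1$ elsewhere. For $i\in J_1$ and $j\in J_2$,
$$
\mathbf 1[v_i\sim w_j]-\mathbf 1[p_1\sim q_2]=\chi\,\mathbf 1_{a_i\triangle b_j}.
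$$
Integrating, averaging over $i$ and $j$, and using (6) and (7), we get
$$
0\le\int\chi\,\big(\bar a_1+\bar b_2-2\bar a_1\bar b_2\big).
$$
The function $a+b-2ab$ is 1-Lipschitz in each variable on $[0,1]^2$. At $(\frac12\mathbf 1_{U_1},\frac12\mathbf 1_{U_2})$ it equals $\frac12\mathbf 1_{U_1\cup U_2}$. By Step 1, $\chi=-1$ on $E_2\cup E_3$. Hence (8) and (10) imply
$$
0\le\frac12\int_{U_1\cup U_2}\chi+4\kappa\le\frac12\Big(-2+\frac32\Big)+\frac8{33}<0,
$$
a contradiction. □

*Proof of Proposition 2* System (5) is a finite rational linear system in $m\ge0$. By Lemma 3 and Farkas' lemma, there are rational multipliers $u^0\ge0$ that satisfy (4) and, for every feasible partition,
$$
\sum_{v\in A,\,w\in B}u^0_{vw}\mathbf 1[v\sim w]\le\sum_{vv'\text{ inside }A\text{ or }B}u^0_{vv'}\mathbf 1[v\not\sim v'].
$$
This says that the partition has capacity at least $u^0(A,B)$. Finally, $\{A,B\}$ is feasible because every core player has one terminal on each side. □

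## 4 A game without Nash equilibria

All parameters in this section are chosen rational. Let $n=|V|$, and fix $\varepsilon>0$ with

$$
9n(F_0+1)\,\varepsilon<\Gamma. \tag{11}
$$

### 4.1 Colorings and legal moves

A *coloring* is a map $\sigma:V\to\{1,\dots,n+3\}$ that gives different colors to the two terminals of each core player. Let $\mu$ be the coloring equal to $1$ on $A$ and to $2$ on $B$. Define
$$
c(\sigma)\triangleq\sum_{vw:\ \sigma(v)\ne\sigma(w)}u^0_{vw}+\varepsilon\,\big|\{v:\sigma(v)\ne\mu(v)\}\big|.
$$
By Proposition 2, $c(\sigma)\ge c(\mu)+\varepsilon$ for every $\sigma\ne\mu$.

A *legal move* changes the color of one node from $a$ to $b$, provided that no core player currently has one terminal colored $a$ and the other colored $b$. The result is again a coloring.

Every coloring can be transformed into $\mu$ by legal moves. First move the nodes, one at a time, to unused colors other than $1$ and $2$. Then move each node $v$ to $\mu(v)$. The latter moves are legal because no core player has both terminals in $A$ or both in $B$.

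Let $\rho(\sigma)$ be the least number of legal moves from $\sigma$ to $\mu$. For each $\tau\ne\mu$, fix a coloring $\tau^+$ reached by one legal move, with $\rho(\tau^+)=\rho(\tau)-1$. Choose $\eta>0$ with $2\eta\max_\sigma\rho(\sigma)<\varepsilon$, and set
$$
\Phi(\sigma)\triangleq c(\sigma)-c(\mu)-2\eta\rho(\sigma),\qquad\Delta_\tau\triangleq c(\tau^+)-c(\tau)+\eta .
$$
Then $\Phi(\mu)=0$, and $\Phi(\sigma)>0$ for $\sigma\ne\mu$. Moreover, $\Phi(\tau)+\Delta_\tau=\Phi(\tau^+)-\eta$.

Fix $H>\max_{\tau\neq\mu}(\Phi(\tau)+|\Delta_\tau|)$. Put $h_\mu\equiv0$, and for $\tau\ne\mu$ let
$$
h_\tau(v,a)\triangleq\begin{cases}H&\text{if }a=\tau(v),\\ H+\Delta_\tau&\text{if }a=\tau^+(v)\ne\tau(v),\\ 0&\text{otherwise.}\end{cases}
$$
Define the score
$$
P_\tau(\sigma)\triangleq\Phi(\tau)+\sum_{v\in V}\big[h_\tau(v,\sigma(v))-h_\tau(v,\tau(v))\big].
$$

**Lemma 4** *For distinct colorings $\sigma$ and $\tau$, we have $P_\tau(\sigma)<P_\sigma(\sigma)$.*

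*Proof* The right side equals $\Phi(\sigma)\ge0$. If $\tau=\mu$, the left side is $0<\Phi(\sigma)$. If $\sigma=\tau^+$, it is $\Phi(\sigma)-\eta$. In all other cases some $v$ has $h_\tau(v,\sigma(v))=0$, and so $P_\tau(\sigma)\le\Phi(\tau)+|\Delta_\tau|-H<0$. □

### 4.2 The game $\mathcal G_0$

We add two kinds of nodes to the core: *anchors* and *control nodes*. The anchors are:

- the colors $1,\dots,n+3$;
- two nodes $O$ and $O'$;
- a node $\ell_\tau$ for every coloring $\tau$;
- a private node $L$ for each of the strands defined below.

The players are the core players and one *anchor player* for each unordered pair of anchors. Let $F$ be their total number. Every $v\in V$ is joined to the color $\mu(v)$ by an edge of capacity $2\varepsilon$, and to every other color by an edge of capacity $\varepsilon$.

Each control node has a *list* of anchors. It is joined to each anchor on its list by an edge of capacity $\Omega$ plus a *bias*, which is zero unless specified. All other edges at control nodes are called *links*. The control nodes are the following.

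1. **Sensors.** For $v\in V$ and a color $a$, sensor $(v,a)$ has list $\{a,O\}$ and bias $\varepsilon_1$ at $O$. It has a link of capacity $2\varepsilon_1$ to $v$.

2. **Gates.** For $\tau\ne\mu$, gate $\tau$ has list $\{O,O'\}$ and bias $\varepsilon_2$ at $O'$. It has a link of capacity $2\varepsilon_2$ to each sensor $(v,\tau(v))$.

3. **Relays.** For $\tau\ne\mu$ and $a$ either a color or $\ell_\tau$, relay $(\tau,a)$ has list $\{a,O\}$ and bias $\varepsilon_3$ at $a$. It has a link of capacity $2\varepsilon_3$ to gate $\tau$.

4. **The selector.** One node $\omega$ has all the anchors $\ell_\tau$ on its list. Its bias at $\ell_\tau$ is $\Phi(\tau)-\sum_v h_\tau(v,\tau(v))$.

5. **Strands.** For every triple $(\tau,v,a)$ with $h_\tau(v,a)>0$, there are $N$ strands. Each has its own anchor $L$ and two control nodes $z,z'$, with lists $\{a,L\}$ and $\{\ell_\tau,L\}$ respectively. Both have bias $\varepsilon_4$ at $L$. The three links of the path $v,z,z',\omega$ have capacity $\delta=h_\tau(v,a)/N$. Links of capacity $2\varepsilon_4$ join $z$ to relay $(\tau,a)$ and $z'$ to relay $(\tau,\ell_\tau)$.

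The remaining parameters are chosen in the following order.

- Take $N$ so large that every $\delta$ is less than $\varepsilon$.
- Put $\varepsilon_0=\eta$. For $i=1,\dots,4$ in turn, take $\varepsilon_i>0$ so small that all links assigned capacity $2\varepsilon_i$ together have capacity less than $\varepsilon_{i-1}$. Also require $\varepsilon_4$ to be less than every $\delta$.
- Take $\Omega$ so large that each edge from a control node to an anchor has capacity greater than $F$ times the total capacity of all links.

The strands of $\tau$ can attract $v$ to the color $a$ with strength $h_\tau(v,a)$. When they are inactive, their nodes are spread over many private anchors, each too weakly attached to attract $v$.

### 4.3 Settled partitions

In a feasible partition of $\mathcal G_0$, distinct anchors lie in distinct blocks. A node is *at* an anchor if it lies in that anchor's block. Call a feasible partition *settled* if it satisfies two conditions:

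**(S1)** Every control node is at an anchor on its list.

**(S2)** If $S\ne T$ are blocks with $|\mathcal F(S,T)|\le1$, and $W\subseteq S$ contains no terminal of a player in $\mathcal F(S,T)$, then $u(W,T)\le u(W,S\setminus W)$.

**Lemma 5** *The components of any NE of $\mathcal G_0$ form a settled partition. Every feasible partition of minimum capacity is also settled.*

*Proof* For a NE, (S2) follows from (3). For a minimum partition, it holds because moving $W$ to $T$ preserves feasibility.

Suppose that a control node $z$ lies in a block $S$ containing no anchor on its list, and let $T$ be the block of such an anchor. The choice of $\Omega$ gives $u(\{z\},T)>F\,u(\{z\},S\setminus\{z\})$. Since $z$ is not a terminal, this contradicts (3) in the first case and minimality in the second. □

**Proposition 3** *In every settled partition, each $v\in V$ is at the color $\mu(v)$, and the node $z$ of every strand is at its private anchor.*

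*Proof* **Step 1: core nodes are at colors.** Suppose that a block $S$ meets $V$ but contains no color, and put $W=S\cap V$. Some color has a block $T$ disjoint from $V$, and $u(W,T)\ge\varepsilon$. The set $\mathcal F(S,T)$ is empty or consists of one anchor player.

The block $S$ contains at most one anchor. By (S1), the neighbors of $W$ in $S\setminus W$, if any, are either sensors at $O$ or a single node $z$ at its private anchor. Hence $u(W,S\setminus W)<\varepsilon$, contrary to (S2). The positions of the core nodes therefore define a coloring $\sigma$.

**Step 2: the relays identify $\sigma$.** Define the *pull* of a listed anchor $a$ on a control node as the bias at $a$ plus the capacity of the node's links to nodes at $a$. No list contains two colors. By Step 1, the only player between the blocks of two listed anchors is thus their anchor player. Condition (S2) shows that every control node is at an anchor of maximum pull.

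On sensor $(v,a)$, the pull of $a$ is $2\varepsilon_1\mathbf 1[\sigma(v)=a]$, and the pull of $O$ lies in $[\varepsilon_1,2\varepsilon_1)$. The sensor is therefore at $O$ exactly when $\sigma(v)\ne a$.

On gate $\tau$, the pull of $O'$ is $\varepsilon_2$. The pull of $O$ is less than $\varepsilon_2$ if $\tau=\sigma$, and at least $2\varepsilon_2$ otherwise. The gate is therefore at $O$ exactly when $\tau\ne\sigma$.

On relay $(\tau,a)$, the pull of $O$ is $2\varepsilon_3\mathbf 1[\tau\ne\sigma]$, and the pull of $a$ lies in $[\varepsilon_3,2\varepsilon_3)$. The relay is therefore at $a$ exactly when $\tau=\sigma$.

**Step 3: the selector is at $\ell_\sigma$.** Consider a strand of $(\tau,v,a)$. Let $I_v,I_z$ indicate that $v,z$ are at $a$. Let $I_{z'},I_\omega$ indicate that $z',\omega$ are at $\ell_\tau$, and let $G=\mathbf 1[\tau=\sigma]$. The pull of $a$ minus that of $L$ on $z$, and the pull of $\ell_\tau$ minus that of $L$ on $z'$, are respectively
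$$
\delta(I_v+I_{z'}-1)+\varepsilon_4(2G-1),\qquad\delta(I_z+I_\omega-1)+\varepsilon_4(2G-1).
$$
Since $0<\varepsilon_4<\delta$, it follows that

$$
\begin{aligned}
I_z&=\max(I_v,I_{z'}),& I_{z'}&=\max(I_z,I_\omega)&&\text{if }\tau=\sigma,\\
I_z&=\min(I_v,I_{z'}),& I_{z'}&=\min(I_z,I_\omega)&&\text{if }\tau\ne\sigma.
\end{aligned} \tag{12}
$$

In particular, $I_{z'}\ge I_v$ in the first case and $I_{z'}\le I_v$ in the second.

The pull of $\ell_\tau$ on $\omega$ is its bias plus the sum of $\delta I_{z'}$ over the strands of $\tau$. Replacing each $I_{z'}$ by $I_v$ in this expression gives $P_\tau(\sigma)$. Hence the pull of $\ell_\sigma$ is at least $P_\sigma(\sigma)$, while that of every other $\ell_\tau$ is at most $P_\tau(\sigma)$. By Lemma 4, $\omega$ is at $\ell_\sigma$. Substituting this into (12) gives

$$
I_z=1\ \text{ on the strands of }\sigma,\qquad I_z=0\ \text{ on all other strands}. \tag{13}
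$$

**Step 4: $\sigma=\mu$.** Suppose otherwise, and let the move from $\sigma$ to $\sigma^+$ recolor $v$ from $a$ to $b$. Let $S,T$ be the blocks of $a,b$. Because the move is legal, $\mathcal F(S,T)$ contains only an anchor player.

Consider the difference $u(\{v\},S\setminus\{v\})-u(\{v\},T)$. The core edges and the edges to colors contribute $c(\sigma^+)-c(\sigma)$. The sensors contribute $2\varepsilon_1$. By (13), the strands contribute $H-(H+\Delta_\sigma)$. The total is $2\varepsilon_1-\eta<0$, contrary to (S2).

Thus $\sigma=\mu$. Since $\mu$ has no strands, (13) proves the remaining assertion. □

### 4.4 Nonexistence of equilibria

**Theorem 1** *The uniform game $\mathcal G_0$, which has rational capacities, has no Nash equilibrium.*

*Proof* Suppose that a NE exists. By Lemma 5 and Proposition 3, the components $S,T$ of the colors $1,2$ contain $A,B$ respectively. The set $\mathcal F(S,T)$ consists of the $F_0$ core players and one anchor player.

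Extend the functions $\pi_f$ of Sect. 3.1 by zero outside $V$. For the anchor player, use the function equal to $3$ on $A$ and zero elsewhere. Apply Lemma 2(b), taking $y_{vw}=y(v,w)$ on $E(A,B)$ and zero on the rest of $E(S,T)$.

By Proposition 3, each $v\in V$ has only two neighbors outside $V$ in its own component, namely the color $\mu(v)$ and sensor $(v,\mu(v))$. The two edges have total capacity less than $3\varepsilon$. All $F_0+1$ functions take values in $[0,3]$, so (2) gives
$$
\sum_{v\in A,\,w\in B}u^0_{vw}\,y(v,w)\le\sum_{vv'\text{ inside }A\text{ or }B}u^0_{vv'}\,d(v,v')+9n(F_0+1)\varepsilon .
$$
This contradicts (4) and (11). □

## 5 Selection, complexity and efficiency

### 5.1 Selecting equilibria

The obstruction in $\mathcal G_0$ lies between the colors $1$ and $2$, and additional players can remove it.

**Lemma 6** *There is an integer $R$ such that adding $R$ players with terminals $1,2$ to $\mathcal G_0$ gives a game that has a NE.*

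*Proof* Take a feasible partition of minimum capacity. By Lemma 5 and Proposition 3, every node is at an anchor and is either that anchor or adjacent to it. All core players have their terminals at the colors $1$ and $2$.

Let $S,T$ be the blocks of any pair of anchors other than $\{1,2\}$. Their anchor player is the only player with both terminals in $S\cup T$. By minimality, $E(S,T)$ is a minimum cut for this player in the network induced by $S\cup T$. Let the player remove exactly these edges. The max-flow min-cut theorem then gives $\nu_f(r^f)\ge|x^f|$.

Now let $S,T$ be the blocks of $1,2$. Let each of the $R+1$ players with terminals $1,2$ remove $u_e/(R+1)$ from every $e\in E(S,T)$. Choose $R$ so that $u(S,T)/(R+1)$ is at most the smallest capacity in the network. Each of these players can then route a flow equal to its expenditure, using $E(S,T)$ and the edges to the two anchors.

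The core players spend nothing. All pairs are separated, so Lemma 1 applies. □

Let $\mathcal G$ be any uniform game, and let $o\ne t$ be nodes of its network. Form a game $\mathcal G[o,t]$ as follows.

1. Scale $\mathcal G_0$ so that its total capacity is at most the capacity of every edge on a simple $o$–$t$ path in $\mathcal G$.
2. Identify its color $2$ with $o$, keeping the players of both games.
3. Add $R$ *helpers*, each having the color $1$ and the node $t$ as terminals.

The numbers of added nodes and players are absolute constants.

**Theorem 2** *The restrictions of the Nash equilibria of $\mathcal G[o,t]$ to the players and edges of $\mathcal G$ are exactly the Nash equilibria of $\mathcal G$ in which $o$ and $t$ lie in the same component.*

*Proof* The two networks share only $o$. The flow of a player of $\mathcal G$ or of $\mathcal G_0$ therefore depends only on the capacities in its own network, and at a NE it spends only there.

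Consider a NE of $\mathcal G[o,t]$. The component of color $1$ avoids $o$, so Lemma 2(a) shows that the helpers spend only on edges of $\mathcal G_0$. The restriction to $\mathcal G$ is thus a NE. If the component of $t$ also avoided $o$, no edge would join it to the component of color $1$. The helpers would then spend nothing, and the restriction to $\mathcal G_0$ would be a NE. This contradicts Theorem 1.

Conversely, take a NE of $\mathcal G$ in which $o$ and $t$ are connected. Combine it with the scaled NE of Lemma 6, with the helpers acting as the additional players. By Lemma 2(a), some simple $o$–$t$ path is untouched. By the scaling, each helper's flow from color $1$ to $o$ can continue along this path. The conditions of Lemma 1 therefore hold for all players. □

### 5.2 Deciding existence

We use the following result of van 't Hof, Paulusma and Woeginger [9]. Given a graph and disjoint nonempty node sets $Z_1,Z_2$, it is NP-complete to decide whether there are two node-disjoint connected subgraphs containing $Z_1$ and $Z_2$ respectively. The graph may be assumed connected, since its components can be treated separately.

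**Theorem 3** *Deciding whether a uniform game with rational data has a Nash equilibrium is strongly NP-complete.*

*Proof* For membership in NP, guess the set $Z$ of fully removed edges and check that it separates all pairs. By Lemmas 1 and 2(a), it remains to find vectors $x^f\ge0$, supported on $Z$ and summing to $u$ there, together with an $s_f$–$t_f$ flow of value $|x^f|$ for each $f$. That flow must respect the capacities $x^f$ on $Z$ and $u$ elsewhere. This is a linear feasibility problem.

For hardness, take a connected instance of the problem above and choose $s\in Z_1$ and $t\in Z_2$. Give all edges capacity one. Introduce as many players as there are edges, all with terminals $s,t$.

If a NE keeps each $Z_i$ within one component, those two components are the required subgraphs. Conversely, two such subgraphs can be enlarged to a partition into two connected sets. Assigning each edge between these sets to a different player gives a NE by Lemma 1.

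Now apply Theorem 2 successively to $(s,z)$ for all $z\in Z_1\setminus\{s\}$ and to $(t,z)$ for all $z\in Z_2\setminus\{t\}$. The resulting game has a NE exactly when the two subgraphs exist. Simple paths between original nodes use only original edges, so every copy of $\mathcal G_0$ can be scaled to total capacity one. The construction has polynomial size, and its capacities come from a fixed finite set of rationals. □

### 5.3 The cost of the best equilibrium

The *price of stability* of a game that has a NE is the least value of $\sum_f\theta_f$ at a NE, divided by its minimum over all profiles.

**Theorem 4** *In a uniform game with $F$ players, every NE costs at most $F$ times the optimum. There is an absolute constant $C$ such that, for every $F>C$, some uniform game with $F$ players has a NE and has price of stability at least $F-C$.*

*Proof* At a NE, $\theta_f=|x^f|\le\nu_f(u)$, and $\nu_f(u)$ is at most the minimum multicut value. This proves the upper bound.

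For the lower bound, let $j\ge2$. Take a path $s,v,t$ with $u_{sv}=1$ and $u_{vt}=j$, and let $\mathcal G$ have $j$ players with terminals $s,t$. If each player removes one unit from $vt$, we obtain a NE that keeps $s$ and $v$ connected. Form $\mathcal G[s,v]$, scaling $\mathcal G_0$ to total capacity $1/j$.

By Theorem 2, this game has a NE, and every NE removes $vt$ at cost $j$. Removing $sv$ and all edges of $\mathcal G_0$ costs only $1+1/j$. The ratio is at least $j-1$, and the number of players exceeds $j$ by an absolute constant. □

## 6 Conclusion

Max-flow interdiction games can fail to have a Nash equilibrium even on undirected networks with identical linear costs and one pair per player. In this class, existence is NP-complete to decide, and the best equilibrium can be almost as inefficient as the elementary upper bound allows. Quasi-Nash equilibria of the same games always exist and are easy to compute. The weaker solution concept of [5] is therefore needed already in the most symmetric case, and the approximate existence theorem of [1] cannot be made exact.

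We have made no attempt to keep the counterexample small. The least number of players for which existence fails, and the best approximation factor that can always be guaranteed, are left open.
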